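# Learning unknown sensor noise distributions when unknown signals are less present than absent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two or more sensors have independent additive noises with unknown distributions. A random signal with unknown joint distribution is present with unknown probability, and when present it reaches at least two sensors. No observation is known to be signal-free.

Suppose that no noise characteristic function vanishes on an open set. We prove that, if the probability of presence is below one half, the law of the observations determines this probability, the noise distributions and the signal distribution. No tail condition is needed. The value one half is sharp, but it can be replaced by one for signals with atomless marginals.

We then estimate the noise distributions from $m$ independent observations, assuming zero-free noise characteristic functions, a logarithmic moment and a known bound below one half on the probability of presence. For identically distributed observations, consistency needs no lower bound on the amplitudes. Given such a bound $\alpha>0$, one estimate reaches the rate $m^{-1/2}$ whenever a logarithmic integral of the noise characteristic function converges. For compound-Gaussian noises with bounded densities and a moment of positive order, this condition is also necessary. Around white Gaussian noise with standard deviation $\sigma$, the same estimate attains the minimax risk, which is $\exp(-\alpha\sqrt{\log m}/\sigma)$ up to powers of $\log m$. False alarm control without reference cells follows.

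**Keywords.** Deconvolution, distributed detection, false alarm rate, identifiability, minimax estimation, unknown noise.

## 1 Introduction

A detector must be adjusted to its noise. In radar, sonar and speech processing, this is usually done with observations believed to be signal-free. Selecting them is itself a detection problem.

Pastor [15] showed how to avoid this selection in white Gaussian noise. If the probabilities of presence are bounded away from one, the noise standard deviation is characterized by a limit in which the sample size and the minimum signal amplitude both tend to infinity. The signal distributions need not be known. Related estimates were developed in [17]. The report [15] asks whether the asymptotic conditions can be relaxed, whether the lower bound on the amplitudes can be dropped, and how to treat signals that are more present than absent. It proposes Constant False Alarm Rate (CFAR) systems and distributed detection as applications.

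The Gaussian problem has also been studied through characteristic functions at high frequency, an idea of Jin and Cai [10] that we use too. When a fixed fraction of scalar observations, below one half, carry arbitrary signals, the minimax error for the variance is of order $1/\log m$ [4, 13].

All these results need the shape of the noise distribution, which is often the least reliable part of a clutter model. We show that with two sensors this knowledge can be dispensed with. Independence between the sensor noises, together with the intermittence of the signals, determines the entire noise distribution.

The closest earlier result is that of Gassiat, Le Corff and Lehéricy [6]. For noise with two independent blocks, they identify signal and noise up to translation. Their signal must have tails lighter than Gaussian and satisfy a dependence condition, and they estimate its density at a logarithmic rate. Signals on a sphere are treated in [2]. Kotlarski's lemma [14] and its developments [3, 5] require the same signal at both sensors. The mixture results of [7, 8] require independent coordinates under both hypotheses.

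Our identification theorem allows arbitrary signal tails and arbitrary dependence between the received signals, and leaves no translation ambiguity. In return, it needs intermittence and a condition on the zeros of the noise characteristic function, which [6] does not. We also obtain a stability inequality that is linear in the error on the data. This is what gives the rate $m^{-1/2}$, the rate of a signal-free sample, for noises such as Laplace noise and K-distributed clutter.

Section 2 states the identification and stability theorems. Section 3 derives estimates and lower bounds, and section 4 applies them to detection. Section 5 lists open points. The longer proofs are in the appendix.

## 2 An identification theorem for unknown signals in unknown noise

### 2.1 Notations and terminology

There are $K\ge2$ sensors, each with values in $\mathbb R^d$, and $n=Kd$. We write $u=(u_1,\dots,u_K)\in\mathbb R^n$. The vector $u_{-j}$ is $u$ without its $j$th block, and $\|\cdot\|$ is the Euclidean norm. The **amplitude** of $\lambda\in\mathbb R^n$ is the norm left after discarding the strongest sensor:
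$$\mathfrak a(\lambda)=\min_j\|\lambda_{-j}\|.$$
It is positive exactly when at least two blocks of $\lambda$ are non-zero.

A **model** is a pair $\theta=(\mu,F)$ of probability measures on $\mathbb R^n$ with
$$F=F_1\otimes\dots\otimes F_K,\qquad \mu=q\delta_0+\nu,$$
where the positive measure $\nu$ is carried by $\{\mathfrak a>0\}$. The mass $p=1-q$ of $\nu$ is the probability of presence. The law of an observation is $P_\theta=\mu*F$.

Put $\hat\xi(t)=\int e^{it\cdot u}\xi(du)$. The characteristic functions of $\mu,F,F_j,P_\theta$ are $M,\phi,\phi_j,\Phi$, so that $\Phi=M\phi$. We set $\phi_{-j}=\prod_{l\ne j}\phi_l$ and
$$\underline\phi(r)=\min_{\|t\|\le r}|\phi(t)|.$$
Primes refer to a second model $\theta'$.

Let $\mathcal A$ consist of $\mathbb R^d$, the lower orthants, and the closed balls centred at the origin. We compare models by
$$D(\theta,\theta')=|p-p'|+\sum_j\sup_{E\in\mathcal A}|F_j(E)-F'_j(E)|.$$
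For a signed measure $\xi$ on $\mathbb R^n$, put
$$\|\xi\|_*=\sup_{j,\ E\in\mathcal A,\ t\in\mathbb R^n}\frac1{1+\|t\|}\left|\int 1_E(u_j)e^{it\cdot u}\,\xi(du)\right|.$$

A **window** with constant $\Gamma\ge1$ is a probability density $W$ on $\mathbb R^n$ whose block marginals satisfy
$$W_{jl}(t_j,t_l)\le\Gamma W_j(t_j)W_l(t_l)\quad(j\neq l),\qquad W(t)\ge\Gamma^{-1}W_j(t_j)Q_j(t_{-j})\tag{1}$$
for some probability densities $Q_j$. Every product density is a window with $\Gamma=1$. Define
$$b_W(\lambda)=\max_j\int\left|\int W(t)e^{i\lambda_{-j}\cdot t_{-j}}\,dt_{-j}\right|dt_j,$$
$$\beta_W(\theta)=\int b_W\,d\nu,\qquad N_W(\theta)=\int\frac{1+\|t\|}{\underline\phi(\|t\|)}\,W(t)\,dt.$$
Thus $\beta_W$ measures how much signal leaks through the window, and $N_W$ measures the cost of dividing by $\phi$.

Let $W^T$ be the uniform density on $[-T,T]^n$. If $\mathfrak a(\lambda)>0$, then $b_{W^T}(\lambda)\to0$ as $T\to\infty$. By dominated convergence,
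$$\lim_{T\to\infty}\beta_{W^T}(\theta)=0\quad\text{for every model }\theta.\tag{2}$$

### 2.2 The theoretical results

**Theorem 2.1.** *Let $P_\theta=P_{\theta'}$, and assume that no $\phi_j$ vanishes on a non-empty open set. Then $\theta=\theta'$ in each of the following cases:*

**(i)** *$p<1/2$ and $p'<1/2$;*

**(ii)** *$p<1$, $p'<1$ and, for each $j$, the image of $\nu$ under $\lambda\mapsto\lambda_{-j}$ has no atom.*

*The bound in (i) is sharp:*

**(iii)** *For every $p\in[1/2,1)$, two distinct models with probability of presence $p$, amplitudes at least $1$ and zero-free noise characteristic functions give the same law of observations. If $p>1/2$, their noise distributions are not translates of each other.*

The two-sensor requirement cannot be dropped, since a signal that reaches only one sensor can be counted as part of that sensor's noise. Some condition on the zeros is also needed: identification can fail when one $\phi_j$ has compact support (remark F.2).

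The next theorem is the quantitative form of (i). It assumes no regularity of the second model's noise.

**Theorem 2.2.** *Let $p,p'\le\bar p<1/2$. For every window $W$ with constant $\Gamma$ and $N_W(\theta)<\infty$,*
$$D(\theta,\theta')\le C\,\Gamma^3\Big(\beta_W(\theta)+\beta_W(\theta')+N_W(\theta)\,\|P_\theta-P_{\theta'}\|_*\Big),\tag{3}$$
*where $C$ depends only on $K$ and $\bar p$.*

## 3 Application to the estimation of the noise distributions

We observe $U_k=\varepsilon_k\Lambda_k+X_k\in\mathbb R^n$, $k=1,\dots,m$, with $\varepsilon_k\in\{0,1\}$. In sections 3 and 4 we assume the following.

**(Ass. 1)** The triples $(\varepsilon_k,\Lambda_k,X_k)$ are independent, and $X_k$ is independent of $(\varepsilon_k,\Lambda_k)$.

**(Ass. 2)** Each $X_k$ has law $F=F_1\otimes\dots\otimes F_K$, and $\phi$ has no zero.

**(Ass. 3)** $\mathfrak a(\Lambda_k)>0$ almost surely, and $m^{-1}\sum_k\mathbb P(\varepsilon_k=1)\le\bar p$ for a known $\bar p\in(0,1/2)$.

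**(Ass. 4)** $m^{-1}\sum_k\mathbb E\log^2(e+\|U_k\|)\le A$, where $A$ need not be known.

Let $\mu$ be the average of the laws of the $\varepsilon_k\Lambda_k$, and let $\theta=(\mu,F)$. The empirical measure $P_m$ of the observations has mean $P_\theta$. Appendix D shows that
$$\mathbb E\|P_m-P_\theta\|_*\le C(K,d,A)\,m^{-1/2}.\tag{4}$$
The approximate minimizers below can be chosen universally measurable [1, Proposition 7.50].

### 3.1 An estimate that needs no minimum amplitude

Let $(\tilde\theta,\tilde T)$ minimize, within $1/m$, the criterion
$$\mathcal J_m(\theta',T)=\frac1T+\beta_{W^T}(\theta')+N_{W^T}(\theta')\big(\|P_{\theta'}-P_m\|_*+m^{-1/2}\big)$$
over all models with $p'\le\bar p$ and all integers $T\ge1$.

**Theorem 3.1.** *If the observations are identically distributed, then $D(\tilde\theta,\theta)\to0$ in probability.*

PROOF: For fixed $T$, (4) gives $\mathcal J_m(\theta,T)\to1/T+\beta_{W^T}(\theta)$ in probability. By (2), it follows that $\mathcal J_m(\tilde\theta,\tilde T)\to0$. Hence $\tilde T\to\infty$, and both $\beta_{W^{\tilde T}}(\theta)$ and $\beta_{W^{\tilde T}}(\tilde\theta)$ tend to $0$. Moreover,
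$$N_{W^{\tilde T}}(\tilde\theta)\|P_{\tilde\theta}-P_\theta\|_*\le\mathcal J_m(\tilde\theta,\tilde T)\big(1+\sqrt m\,\|P_m-P_\theta\|_*\big)\to0.$$
Apply (3) with $\tilde\theta$ as the first model. ∎

### 3.2 The case of a known minimum amplitude

Fix $\alpha>0$. Let $\Theta_\alpha$ be the set of models with $p\le\bar p$ and with $\nu$ carried by $\{\mathfrak a\ge\alpha\}$. Let $\hat\theta$ minimize $\|P_{\theta'}-P_m\|_*$ over $\Theta_\alpha$, within $1/m$. This estimate has no bandwidth and uses no information on the individual noise laws.

**Theorem 3.2.** *Let $\theta\in\Theta_\alpha$.*

**(i)** *If*
$$\int_1^\infty\frac{\log\underline\phi(r)}{r^2}\,dr>-\infty,\tag{5}$$
*then $\mathbb E\,D(\hat\theta,\theta)\le Cm^{-1/2}$.*

**(ii)** *Whether or not (5) holds, for every $T\ge1$,*
$$\mathbb E\,D(\hat\theta,\theta)\le CT^{7n+1}\left(e^{-\alpha T}+\frac1{\sqrt m\ \underline\phi(\sqrt{T^2+K})}\right).\tag{6}$$

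*The constants depend only on $K,d,\bar p,\alpha,A$ and, in (i), on a continuous non-increasing positive minorant of $\underline\phi$ satisfying (5).*

Condition (5) holds for Laplace, gamma and K-distributed noises, and for stable noises of index below one. It does not involve $\alpha$, so the rate $m^{-1/2}$ holds at every fixed positive amplitude. For Student noise, (6) gives a negative power of $m$.

For white Gaussian noise with standard deviation $\sigma$, take $\sigma T=\sqrt{\log m}-\alpha/\sigma$. For large $m$, this gives
$$\mathbb E\,D(\hat\theta,\theta)\le C(\log m)^{(7n+1)/2}e^{-\alpha\sqrt{\log m}/\sigma}.\tag{7}$$

### 3.3 Optimality

Fix a product law $F^0$ with a zero-free characteristic function $\phi^0$ and a finite $\log^2$ moment. Consider identically distributed observations from the models in $\Theta_\alpha$ that satisfy (Ass. 4) and $|\phi|\ge|\phi^0|/2$. Let $R_m$ be the minimax risk for the loss $D$ on this class. The upper bounds above are uniform on the class.

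**Theorem 3.3.** *For $A$ large enough, the following statements hold, even if $|p-p'|$ is removed from the loss.*

**(i)** *$R_m\ge cm^{-1/2}$ for some $c>0$.*

**(ii)** *Suppose that some $F^0_j$ has a density bounded by $C(1+\|x\|)^{-d-\tau}$ with $\tau>0$. Put $\bar\phi(r)=\sup_{\|t\|\ge r}|\phi^0_j(t)|$. If $\int_1^\infty r^{-2}\log\bar\phi(r)\,dr=-\infty$, then $\sqrt m\,R_m\to\infty$.*

**(iii)** *If $F^0=\mathcal N(0,\sigma^2\mathbf I_n)$, then $R_m\ge c\,e^{-\alpha\sqrt{\log m}/\sigma}$ for some $c>0$.*

Thus (7) is optimal up to the power of $\log m$.

Suppose next that every $F_j^0$ is compound-Gaussian, that is, a scale mixture of centred white Gaussian laws, with a bounded density and a moment of positive order. Its density and characteristic function are radial and non-increasing, so the density bound in (ii) holds. Also, $\underline\phi^0(r)$ is at least the product of the values of the $\phi_j^0$ at radius $r$. If (5) fails, (ii) therefore applies to some sensor. For these noises, **$R_m$ is of order $m^{-1/2}$ if and only if $F^0$ satisfies (5).**

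## 4 Application to the detection of the signals

The thresholding test with height $h\ge0$ declares a signal when $\|U_k\|>h$. Put $G(h)=F(\|x\|\le h)$. The probability of error, averaged over $k$, is
$$P_e(h)=P_\theta(\|u\|\le h)+q\,(1-2G(h)).$$
Let $\hat G$ and $\hat q$ be computed from $\hat\theta$, and define $\hat P_e$ by substituting $P_m,\hat q,\hat G$ in this formula.

**Corollary 4.1.** *Let $\theta\in\Theta_\alpha$ and $e_m=\mathbb E\,D(\hat\theta,\theta)+m^{-1/2}$.*

**(i)** *Suppose that $G$ is continuous. Given $s\in(0,1)$, take as height the $(1-s)$-quantile of $\hat G$. The number of false alarms among $U_1,\dots,U_m$, divided by $mq$, has mean absolute deviation from $s$ at most $Ce_m$.*

**(ii)** *Take a height that minimizes $\hat P_e$ within $1/m$. The expected fraction of wrong decisions is at most $\inf_hP_e(h)+Ce_m$.*

PROOF: The squared norm of the noise is a sum of $K$ independent terms. The Kolmogorov distance is subadditive under convolution, so $\sup|\hat G-G|\le D(\hat\theta,\theta)$.

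The empirical frequencies of the events $\{\varepsilon_k=a,\ \|U_k\|\le h\}$, $a\in\{0,1\}$, have uniform deviations of mean $O(m^{-1/2})$ [19]. These bounds are uniform in $h$, so they apply to heights chosen from the data.

In (i), continuity gives $|1-G(h)-s|\le\sup|\hat G-G|$ at the chosen height. In (ii), $P_e$ at the chosen height exceeds its infimum by at most $2\sup|\hat P_e-P_e|+1/m$, whose mean is $O(e_m)$. ∎

Statement (i) gives an asymptotically CFAR detector with no reference cells and no parametric clutter model.

In white Gaussian noise, [16, Theorem VII.1] bounds $\inf_hP_e(h)$ by the explicit quantity $V(\alpha/\sigma)$ of [15, Eq. (9)], taken in dimension $n$. The test in (ii) thus has error at most $V(\alpha/\sigma)+o(1)$ for every fixed $\alpha>0$. This is the performance sought in [15], here obtained by a different test that is not told that the noise is Gaussian.

## 5 Perspectives and extensions

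Our estimates are defined by infinite-dimensional minimizations, and we make no claim about computing time. Appendix B suggests an algorithm, since it amounts to rescaling $\Phi$ by one factor per sensor until all its marginal averages are constant. This is a complex analogue of Sinkhorn's matrix scaling.

Theorem 2.1 also covers signals that are more present than absent, and noises with isolated spectral zeros. We have not proved rates in these cases. The exact exponent for Student noise and the power of $\log m$ in (7) also remain open.

## Appendix

The main idea is as follows. If two models explain the same observations, then $\log(M/M')$ is a sum of functions of one block each. When $p,p'<1/2$, both $M$ and $M'$ lie in the right half-plane, where the logarithm is monotone in the sense of the Noshiro–Warschawski univalence criterion. On the other hand, the signal part of $M$ averages out over any $K-1$ blocks. Together, these facts force the sum to vanish.

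Section A proves the required inequality for such sums. Sections B and C prove theorems 2.2 and 2.1. Sections D, E and F contain the statistical arguments. Constants $c,C$ may change from line to line.

### A Preliminary result

Let $W$ be a window with constant $\Gamma$. We write $\langle\cdot\rangle$ for expectation when $t$ has density $W$, and $\langle\cdot\rangle_j$ for conditional expectation given $t_j$.

**Lemma A.1.** *Let $H$ be measurable, with $\operatorname{Re}H\ge\gamma>0$ and $|H|\le2$. Let $z=z_0+\sum_jz_j(t_j)$, where $z_0$ is constant and the $z_j$ are bounded with $\langle z_j\rangle=0$. Put*
$$S=|z_0|+\sum_j\langle|z_j|\rangle,\qquad R=\sum_j\big\langle|\langle Hz\rangle_j|\big\rangle.$$
*Then $S\le C(K,\gamma)\,\Gamma^3R$.*

PROOF: The second condition in (1) gives
$$\langle|z|\rangle_j\ge\Gamma^{-1}\left|\int zQ_j\,dt_{-j}\right|=\Gamma^{-1}|z_j+a_j|$$
for a constant $a_j$. Since $z_j$ is centred, $\langle|z_j|\rangle\le2\langle|z_j+a_j|\rangle$. Also $|z_0|\le\langle|z|\rangle$. Hence
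$$S\le(2K+1)\Gamma\langle|z|\rangle.\tag{8}$$

Absorb $z_0$ into $z_1$. Write $z_j=e_j+g_j$, where
$$e_j=\frac{\langle Hz\rangle_j}{\langle H\rangle_j},\qquad g_j=-\frac{\langle H\sum_{l\ne j}z_l\rangle_j}{\langle H\rangle_j}.$$
Then $\sum_j\langle|e_j|\rangle\le R/\gamma$. The first condition in (1) gives $|g_j|\le2\Gamma S/\gamma$.

Put $e=\sum e_j$ and $g=\sum g_j$. Each $g_j$ depends only on $t_j$, so
$$\gamma\langle|g|^2\rangle\le|\langle Hg\bar g\rangle|\le\sum_j\big|\big\langle\langle Hz\rangle_j\,\bar g_j\big\rangle\big|+|\langle He\bar g\rangle|\le C\Gamma RS.$$
By (8), $S\le C\Gamma(R+\sqrt{\Gamma RS})$, which implies the result. ∎

### B Proof of theorem 2.2

Put $\gamma=1-2\bar p$ and $\delta=\|P_\theta-P_{\theta'}\|_*$, and set
$$\mathcal E=\Gamma^3\big(\beta_W(\theta)+\beta_W(\theta')+\delta N_W(\theta)\big).$$

**Step 1: cancelling the noise.** Both $M$ and $M'$ have real part at least $\gamma$ and modulus at most $1$. Let $t^{(j)}$ be $t$ with all blocks but the $j$th set to zero. With principal logarithms, define
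$$L=\operatorname{Log}M-\operatorname{Log}M',\qquad f_j(t_j)=L(t^{(j)}),\qquad\Delta=L-\sum_jf_j.$$
These functions are continuous, bounded by $C$, and zero at the origin. The noise characteristic functions are products, so they cancel in the following ratio, as in [6, 14]. Wherever the ratio is defined,
$$e^{\Delta(t)}=\frac{\Phi(t)}{\Phi'(t)}\prod_j\frac{\Phi'(t^{(j)})}{\Phi(t^{(j)})}.\tag{9}$$

For $W$-almost every $t$ we have $\underline\phi(\|t\|)>0$. For such $t$, put
$$\epsilon(t)=\frac{\delta(1+\|t\|)}{\gamma\,\underline\phi(\|t\|)}.$$
On the ball of radius $\|t\|$, we have $|\Phi'/\Phi-1|\le\epsilon(t)$. If $\epsilon(t)\le1/2$, then on this ball
$$\Delta(s)=-\operatorname{Log}\frac{\Phi'}{\Phi}(s)+\sum_j\operatorname{Log}\frac{\Phi'}{\Phi}(s^{(j)}).$$
Indeed, both sides are continuous, vanish at $0$ and have the same exponential. If $\epsilon(t)>1/2$, we use the boundedness of $\Delta$. In both cases,
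$$|\Delta(s)|\le C\epsilon(t)\quad\text{for }\|s\|\le\|t\|.\tag{10}$$

**Step 2: monotonicity.** The values of $M/q$ and $M'/q'$ lie in the closed disc $\mathcal D$ with centre $1$ and radius $\bar p/(1-\bar p)<1$. Define $H$ by
$$\frac1H=\int_0^1\frac{dx}{xM/q+(1-x)M'/q'}.$$
The image of $\mathcal D$ under $w\mapsto1/w$ is a disc, hence convex. Therefore $H\in\mathcal D$, so $\operatorname{Re}H\ge\gamma$ and $|H|\le2$.

Integrating the derivative of the logarithm along the segment gives $M/q-M'/q'=H\,(L+\log(q'/q))$. With $z=\log(q'/q)+\sum_jf_j$, this reads
$$Hz=\hat\nu/q-\hat\nu'/q'-H\Delta.\tag{11}$$
By Fubini's theorem, $\langle|\langle\hat\nu\rangle_j|\rangle\le\beta_W(\theta)$, and likewise for $\nu'$. Put $c_j=\langle f_j\rangle$. Lemma A.1 gives
$$S:=\Big|\log\frac{q'}q+\sum_jc_j\Big|+\sum_j\langle|f_j-c_j|\rangle\le C\Gamma^3\big(\beta_W(\theta)+\beta_W(\theta')+\langle|\Delta|\rangle\big).\tag{12}$$
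By (10), $S\le C\mathcal E$.

**Step 3: weights that replace reference cells.** Fix $j$. Put $r=\phi'_{-j}/\phi_{-j}$ and $r_j=\exp\sum_{l\ne j}c_l$. At $s=t-t^{(j)}$,
$$r(t_{-j})=\frac{\Phi'(s)}{\Phi(s)}\exp\Big(\sum_{l\ne j}f_l(t_l)+\Delta(s)\Big).$$
The exponent is bounded. Hence (10) and (12) give $\langle|r-r_j|\rangle\le C\mathcal E$.

Define the bounded function $\psi(y)=\langle e^{it_{-j}\cdot y}/\phi_{-j}(t_{-j})\rangle$. Uniformly in $y$,
$$\int\psi(y+x)F_{-j}(dx)=\langle e^{it_{-j}\cdot y}\rangle,\qquad\int\psi(y+x)F'_{-j}(dx)=r_j\langle e^{it_{-j}\cdot y}\rangle+O(\mathcal E).$$
The average $\langle e^{it_{-j}\cdot\lambda_{-j}}\rangle$ equals $1$ at $\lambda=0$, and its modulus is at most $b_W(\lambda)$. Condition on the signal and use the independence of the sensor noises. For $E\in\mathcal A$, we get
$$\int1_E(u_j)\psi(u_{-j})\,dP_\theta=qF_j(E)+O(\mathcal E),$$
$$\int1_E(u_j)\psi(u_{-j})\,dP_{\theta'}=q'r_jF'_j(E)+O(\mathcal E).$$
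The left-hand sides differ by at most $\delta N_W(\theta)$. Taking $E=\mathbb R^d$ gives $q'r_j=q+O(\mathcal E)$. Consequently $|F_j(E)-F'_j(E)|\le C\mathcal E$ for all $E\in\mathcal A$.

Finally, take moduli and logarithms in $q'r_j=q+O(\mathcal E)$. Since $q$, $q'$ and $|r_j|$ are bounded away from zero,
$$\log(q'/q)+\sum_{l\ne j}\operatorname{Re}c_l=O(\mathcal E).$$
Comparison with (12) gives $\operatorname{Re}c_j=O(\mathcal E)$ for each $j$. Hence $\log(q'/q)=O(\mathcal E)$. ∎

### C Proof of theorem 2.1

**(i)** The set where $\Phi\ne0$ is dense, and $e^\Delta=1$ there by (9). By continuity, $\Delta=0$ everywhere.

Equations (11) and (12) do not require $N_W$ to be finite. Apply them with $W=W^T$. By (2), $S\to0$ as $T\to\infty$. Fix any $t_j\in\mathbb R^d$ and average (11) over $t_{-j}$. This gives
$$\gamma|f_j(t_j)-c_j|\le2S+2\beta_W(\theta)+2\beta_W(\theta')\to0.$$
The same holds at $t_j=0$, so $f_j=0$. Thus $M=M'$. Since $M$ has no zero, $\phi=\phi'$.

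**(ii)** Fix $j$. There is a finitely supported probability $w$ on $\{\phi_{-j}\ne0\}$ such that
$$\int|\hat w(\lambda_{-j})|\,\nu(d\lambda)<q.$$
Indeed, the uniform law on a large cube satisfies this inequality by (2). Approximate it weakly by finitely supported laws on the dense set $\{\phi_{-j}\ne0\}$, and use dominated convergence.

Divide $M\phi=M'\phi'$ by $\phi_{-j}$ and integrate against $w(dt_{-j})$. We obtain
$$\phi_j\,(q+\hat\xi)=\phi'_j\,\hat\xi',$$
where $\xi,\xi'$ are finite complex measures and $\xi$ has total variation less than $q$. The Neumann series inverts $q\delta_0+\xi$ for convolution. Hence $\phi_j=\phi'_j\hat a_j$ for a finite complex measure $a_j$.

In particular, every $\phi'_j$ is non-zero on a dense set. Exchanging the models gives $\phi'_j=\phi_j\hat a'_j$ for finite complex measures $a'_j$.

Put $a_{-j}=\bigotimes_{l\ne j}a_l$. We have $M\hat a_{-j}=M'\hat a'_j$ on a dense set, hence everywhere. With the $j$th block written first,
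$$\mu*(\delta_0\otimes a_{-j})=\mu'*(a'_j\otimes\delta_0).$$
Restrict both sides to the subspace $\{\lambda_{-j}=0\}$. On the left, $\nu$ contributes nothing, since $a_{-j}$ has countably many atoms and the image of $\nu$ has none. On the right, $\nu'$ contributes nothing, since it does not charge the subspace. Therefore
$$q\,a_{-j}(\{0\})\,\delta_0=q'a'_j.$$
As $\hat a'_j(0)=1$, we get $a'_j=\delta_0$. Thus $F=F'$, and $M=M'$ follows by density.

**(iii)** It suffices to treat $K=2$ and $d=1$, the other coordinates being set to zero. Put $\varrho=2p-1$. Let $Y$ have two independent coordinates, each with law $(1-\varrho)\varrho^k$ on the integers $k\ge0$.

In the first model, the noise has the law of $-Y$ and a present signal has that of $(1,1)+Y$. In the second, the noise has the law of $(1,1)+Y$ and a present signal has that of $-(1,1)-Y$. With $x=e^{it_1}$ and $y=e^{it_2}$,
$$M=\frac{1-\varrho}2\cdot\frac{1-\varrho x-\varrho y+xy}{(1-\varrho x)(1-\varrho y)},\qquad\Phi=\frac{(1-\varrho)^3}2\cdot\frac{1-\varrho x-\varrho y+xy}{|1-\varrho x|^2|1-\varrho y|^2}.$$
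The second model gives $\Phi'=xy\,\overline\Phi=\Phi$. Both noise characteristic functions are zero-free, and the two noise laws differ. If $\varrho>0$, their supports are unbounded in opposite directions. ∎

### D The case of large sample sizes

We prove (4). Consider the functions $1_E(u_j)e^{it\cdot u}/(1+\|t\|)$, and put $A_m=\int\log^2(e+\|u\|)\,dP_m\ge1$.

Let $\|t-t'\|\le h<1$. Separating the cases $\|u\|\le h^{-1/2}$ and $\|u\|>h^{-1/2}$ gives
$$|e^{it\cdot u}-e^{it'\cdot u}|\le\frac{5\log(e+\|u\|)}{\log(1/h)}.$$
Functions with $\|t\|>1/\epsilon$ are within $\epsilon$ of zero. For the others, use a grid in $t$ of mesh $\exp(-C\sqrt{A_m}/\epsilon)$. The class $\mathcal A$ is a Vapnik–Chervonenkis class, so its $L^2$ covering numbers are polynomial in $1/\epsilon$ [19, Theorem 2.6.4].

The logarithm of the $L^2(P_m)$ covering number of our class is therefore at most $C\sqrt{A_m}/\epsilon$ for $\epsilon\le1$. Symmetrization and the entropy bound for Rademacher sums [19, sections 2.2–2.3] require only independence. They give
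$$\mathbb E\|P_m-P_\theta\|_*\le\frac C{\sqrt m}\,\mathbb E\big[A_m^{1/4}\big]\int_0^1\epsilon^{-1/2}d\epsilon\le\frac{CA^{1/4}}{\sqrt m}.\qquad∎$$

### E Proof of theorem 3.2

By definition, $\|P_{\hat\theta}-P_\theta\|_*\le2\|P_m-P_\theta\|_*+1/m$. Thus (3) and (4) give, for every window,
$$\mathbb E\,D(\hat\theta,\theta)\le C\Gamma^3\Big(\sup_{\mathfrak a(\lambda)\ge\alpha}b_W(\lambda)+m^{-1/2}N_W(\theta)\Big).\tag{13}$$

**(i)** We use Ingham's product construction [9]. Put
$$\omega(r)=-\log\underline\phi(\sqrt n\,r)+(n+2)\log(1+r).$$
A minorant may be used in place of $\underline\phi$. For large integers $k$, define $r_k$ by $\omega(r_k)=k$. The number of $r_k$ not exceeding $r$ is at most $\omega(r)$, so (5) implies $\sum1/r_k<\infty$.

Choose $k_0$ with $2e\sum_{k\ge k_0}1/r_k<\alpha/\sqrt n$, and let
$$w(s)=c\prod_{k\ge k_0}\left(\frac{\sin(es/r_k)}{es/r_k}\right)^2.$$
Each factor with $r_k\le|s|$ is at most $e^{-2}$, so $w(s)\le Ce^{-2\omega(|s|)}$. Choose $c$ so that $w$ is a probability density. The product is the characteristic function of a sum of independent uniform variables, and this sum is less than $\alpha/\sqrt n$ in modulus. Hence $\hat w(y)=0$ for $|y|\ge\alpha/\sqrt n$.

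Take $W=w^{\otimes n}$, for which $\Gamma=1$. If $\mathfrak a(\lambda)\ge\alpha$, every $\lambda_{-j}$ has a scalar coordinate of modulus at least $\alpha/\sqrt n$, so $b_W(\lambda)=0$. Finally,
$$W(t)\le Ce^{-\omega(\|t\|/\sqrt n)}\le C\underline\phi(\|t\|)(1+\|t\|)^{-n-2}.$$
Thus $N_W(\theta)\le C$, and (13) proves (i).

**(ii)** We adapt the Kaiser window [11]. For a vector $s$ of any dimension, put $\rho(s)=\sqrt{(T^2-\|s\|^2)_+}$. Let
$$\mathcal G=\{t:\max_j\|t_j\|\le T,\ \|t\|^2\le T^2+K\},\qquad v=1_{\mathcal G}\,(1+\sinh\alpha\rho).$$
Put $Z=\int v$ and $W=v/Z$. On $\mathcal G$, we have $e^{\alpha\rho}/2\le v\le e^{\alpha\rho}$.

Suppose that $\|t_j\|\le T$ and the other blocks lie in unit balls. Then $t\in\mathcal G$ and $\rho(t)\ge\rho(t_j)-\sqrt K$. It follows that
$$ce^{\alpha\rho(t_j)}\le v_j(t_j)\le CT^ne^{\alpha\rho(t_j)},\qquad ce^{\alpha T}\le Z\le CT^ne^{\alpha T},$$
where $v_j$ is the marginal of $v$. It also follows that the second condition in (1) holds with constant $CT^n$, for $Q_j$ uniform on the product of unit balls.

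On the support of $v_{jl}$,
$$\rho(t_j,t_l)+T\le\rho(t_j)+\rho(t_l)+\sqrt K.$$
If $\|t_j\|^2+\|t_l\|^2\le T^2$, this follows from the concavity of $x\mapsto\sqrt{T^2-x}$. Otherwise, $\rho(t_j,t_l)=0$ and $\rho(t_j)^2+\rho(t_l)^2\ge T^2-K$. Since $v_{jl}\le CT^ne^{\alpha\rho(t_j,t_l)}$, we obtain $Zv_{jl}\le CT^{2n}v_jv_l$. Thus we may take $\Gamma=CT^{2n}$.

Now let $\|y\|\ge\alpha$, and let $\mathcal B$ be the centred ball of radius $\rho(t_j)$ in $\mathbb R^{n-d+1}$. Then
$$\int\sinh(\alpha\rho(t))\,e^{iy\cdot t_{-j}}\,dt_{-j}=\frac\alpha2\int_{\mathcal B}e^{\zeta\cdot x}dx,\qquad\zeta=(iy,\alpha).$$
By rotation invariance and analytic continuation, the last integral depends only on $\zeta\cdot\zeta=\alpha^2-\|y\|^2\le0$. We may therefore replace $\zeta$ by a purely imaginary vector, which bounds the integral by the volume of $\mathcal B$.

Integrate over $t_j$ and add the volume of $\mathcal G$. This gives $b_W(\lambda)\le CT^{n+1}e^{-\alpha T}$ whenever $\mathfrak a(\lambda)\ge\alpha$. Finally, $N_W(\theta)\le CT/\underline\phi(\sqrt{T^2+K})$. Substitution in (13) proves (6). ∎

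### F Proof of theorem 3.3

We use Le Cam's two-point bound [18, chapter 2]: if two models have observation laws with $\chi^2$ divergence at most $1/m$, the minimax risk is at least an absolute constant times their distance.

Choose $x\in\mathbb R^d$ with $\|x\|\ge\alpha$, so large that $F^0_1$ and $F^0_1*\delta_x$ differ by at least $1/2$ on some centred ball. For $\epsilon\le1/4$, obtain $F^\epsilon$ from $F^0$ by replacing $F_1^0$ with
$$F_1^0*\big((1-\epsilon)\delta_0+\epsilon\delta_x\big).$$
The characteristic function of $F^\epsilon$ has modulus at least $|\phi^0|/2$. The noise part of the loss between $F^\epsilon$ and $F^{\epsilon'}$ is at least $|\epsilon-\epsilon'|/2$.

**(i)** Take no signal, $\epsilon=1/8$ and $\epsilon'=(1+m^{-1/2})/8$. The divergence is at most that between the corresponding Bernoulli laws, which is $1/(7m)$.

For the other statements, we hide the perturbation among the signals.

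**Lemma F.1.** *Let $B$ be a probability on $\{y\in\mathbb R^d:\|y\|\ge\alpha\}$ with a finite $\log^2$ moment. Let $\eta$ be a signed measure of mass $1$ with $|\eta|\le\kappa B$. Suppose that $F_2^0$ has density $f$, and put*
$$J=\int\frac{(f-\eta*f)^2}{B*f}.$$
*For $A$ large enough, independently of $\eta$, we have $R_m\ge c(\bar p)\min\{1/\kappa,(mJ)^{-1/2}\}$.*

PROOF: Put $p_0=\bar p/2$ and $q_0=1-p_0$, and let $\epsilon\le\bar p/(4\kappa)$. Signals are zero beyond the second sensor. Define
$$\mu'=q_0\delta_0+p_0\,\delta_x\otimes B,$$
$$\mu=q_0(1-\epsilon)\delta_0+\delta_x\otimes\big(p_0(1-\epsilon)B+q_0\epsilon\eta\big)+p_0\epsilon\,\delta_{2x}\otimes B.$$
The choice of $\epsilon$ makes $\mu$ a probability measure, with probability of presence at most $\bar p$. The models $\theta=(\mu,F^0)$ and $\theta'=(\mu',F^\epsilon)$ belong to the class, and their $\log^2$ moments are bounded because $\epsilon|\eta|\le B$.

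Omitting the other sensors, direct expansion gives
$$P_{\theta'}-P_\theta=q_0\epsilon\,(F_1^0*\delta_x)\otimes(f-\eta*f),$$
$$P_{\theta'}\ge p_0(1-\epsilon)\,(F_1^0*\delta_x)\otimes(B*f).$$
Hence $\chi^2(P_\theta\|P_{\theta'})\le4\epsilon^2J/\bar p$. Take $\epsilon=\min\{\bar p/(4\kappa),\sqrt{\bar p/(4mJ)}\}$. ∎

**(ii)** Relabel the sensors so that $j=2$. We use the following classical fact [12, chapter III]: a non-zero entire function $g$ of exponential type that is bounded on $\mathbb R$ satisfies
$$\int_{\mathbb R}\frac{\log|g(r)|}{1+r^2}\,dr>-\infty.$$
In particular, $f$ does not have compact support.

Let $B$ have density proportional to $\|y\|^{-d-\tau}$ on $\{\|y\|\ge\alpha\}$. Then $B*f$ is continuous and positive, and $B*f(y)\ge c(1+\|y\|)^{-d-\tau}$.

The space $\mathcal H=L^2((1+\|y\|)^{d+\tau}dy)$ contains $f$ and embeds in $L^1$. We claim that $f$ is a limit in $\mathcal H$ of functions $h*f$, with $h$ real, bounded and compactly supported in $\{\|y\|\ge\alpha\}$.

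If not, there is a continuous linear form $\ell$ that annihilates all these functions and satisfies $\ell(f)\ne0$. The continuous function $u(y)=\ell(f(\cdot-y))$ then vanishes for $\|y\|\ge\alpha$, and $u(0)\ne0$.

Take a Schwartz function $k$ with $k(0)\neq0$ and spectrum in the unit ball. Put $k_t(y)=e^{it\cdot y}k(y)$. Then $\widehat{uk}(t)=\ell(k_t*f)$ and, for $\|t\|\ge1$,
$$|k_t*f(y)|\le C\min\{\bar\phi(\|t\|-1),\ (1+\|y\|)^{-d-\tau}\}.$$
Bound the minimum by a weighted geometric mean with a small weight $s>0$ on the first term. This gives $|\widehat{uk}(t)|\le C\bar\phi(\|t\|-1)^s$. Since $uk$ has compact support, the classical fact shows that $\widehat{uk}$ vanishes on every line through the origin. This contradicts $u(0)k(0)\ne0$ and proves the claim.

Along an approximating sequence, $\int h\to1$. After normalization, we obtain measures $\eta$ with finite $\kappa$ and arbitrarily small $J$. For each of them, lemma F.1 gives $\liminf\sqrt m\,R_m\ge cJ^{-1/2}$. This proves (ii).

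**(iii)** We place $B$ and $\eta$ on one coordinate axis. The other Gaussian coordinates factor out of $J$, so we may take $d=1$. Let $B$ have density $\alpha/(2y^2)$ on $\{|y|\ge\alpha\}$.

On the complex plane cut along $\{y\in\mathbb R:|y|\ge\alpha\}$, put
$$\zeta(z)=\sqrt{\alpha^2-z^2},\qquad k(z)=\frac{2\alpha\,e^{T(\alpha-\zeta(z))}}{\alpha+\zeta(z)},$$
with the principal square root. Then $k(0)=1$, $\operatorname{Re}\zeta\ge|\operatorname{Im}z|$ and $|\alpha+\zeta|\ge|z|$. For $|t|\le T$, it follows that $|e^{itz}k(z)/z|\le2\alpha e^{\alpha T}/|z|^2$. The residue theorem gives
$$\hat\eta(t)=1\quad(|t|\le T),\qquad\text{where }\ \eta(dy)=1_{\{|y|\ge\alpha\}}\frac{\operatorname{Im}k(y+i0)}{\pi y}\,dy.\tag{14}$$
Moreover, $|\eta|\le(4/\pi)e^{\alpha T}B$.

Let $T\ge2$, and fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define $f_T$ by $\hat f_T(t)=\chi(|t|-T)e^{-\sigma^2t^2/2}$. By (14), $f-\eta*f=f_T-\eta*f_T$. Two integrations by parts give
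$$|f_T(y)|\le\frac{CT^2e^{-\sigma^2(T-1)^2/2}}{1+y^2}.$$
Convolution with $B$ preserves this bound up to a constant, and $B*f\ge c/(1+y^2)$. Hence
$$J\le CT^4e^{2\alpha T-\sigma^2(T-1)^2}.$$
For $T=2+\sqrt{\log m}/\sigma$, we get $mJ\le Ce^{2\alpha T}$. Lemma F.1 gives $R_m\ge ce^{-\alpha T}$, which is (iii). ∎

**Remark F.2.** If $\phi_2^0$ has compact support, the measure (14) satisfies $\eta*f=f$ for large $T$. The two distinct models constructed in lemma F.1 then have exactly the same law of observations.
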